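# Hardness of Agnostic Density Estimation for GMMs via Gaussian Notches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to agnostically learn mixtures of $k$ unrestricted Gaussians in $\mathbb R^d$ to accuracy $\alpha$. We prove that statistical query algorithms have complexity $d^{\tilde\Omega(k^2/\alpha^2)}$ as soon as $k\gtrsim\log^2(1/\alpha)$. The exponent can therefore be as large as $2^{\Omega(\sqrt k)}$, whereas in earlier bounds it was polynomial in $k$ and $\log(1/\alpha)$. We also prove that agnostically learning a mixture of only $O(\log^2 d)$ Gaussians is as hard as Learning With Errors in dimension $d$.

Both results rest on one construction: a narrow notch can be cut out of a Gaussian so that the remainder is nearly a positive mixture of polylogarithmically many Gaussians. We complement the lower bounds with a proper, differentially private, 3-agnostic learner that runs in time $d^{\mathrm{poly}(k/\alpha)}$.

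## 1 Introduction

A density estimator receives independent samples from an unknown distribution $g$ and must return a distribution close to $g$ in total variation distance. Gaussian mixture models (GMMs) are a standard class of hypotheses for this task. We call a mixture of at most $k$ Gaussians a $k$-GMM, and place no restriction on its weights, means or positive definite covariances. Since data rarely follow such a model exactly, one wants a guarantee that holds for every $g$.

**Definition 1.1 (Agnostic density estimation).** An algorithm is a *$K$-agnostic learner for $k$-GMMs with accuracy $\alpha$* if, given samples from any distribution $g$ on $\mathbb R^d$, with probability at least $0.9$ it outputs $\hat f$ satisfying
$$d_{\rm TV}(\hat f,g)\le K\cdot{\rm OPT}+\alpha,\qquad {\rm OPT}=\inf_{M\text{ a $k$-GMM}}d_{\rm TV}(g,M).$$
It is *proper* if $\hat f$ is a $k$-GMM. In the *realizable* setting, $g$ is promised to be a $k$-GMM.

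Polynomially many samples suffice for this problem (Ashtiani et al., 2020). Afzali, Ashtiani and Liaw (2024) showed that this remains true under differential privacy, with $K=21$. Their learner searches through exponentially long lists, and they point out that computational efficiency is unresolved with or without privacy. That question is our subject.

### 1.1 Efficient density estimation for GMMs

Diakonikolas, Kane and Stewart (2017) found two obstacles in the statistical query (SQ) model. Realizable $k$-GMMs require complexity $d^{\Omega(k)}$. A constant-factor agnostic guarantee for one Gaussian requires an exponent that grows like a power of $\log(1/\alpha)$.

Known algorithms are in line with these bounds. Bakshi et al. (2022) learn $k$-GMMs with dimension dependence $d^{O(k)}$, and their error is $O(\eta^{c_k})$ when an $\eta$ fraction of the data is corrupted. For one Gaussian with added outliers, Diakonikolas et al. (2018) reach error $O(\eta)$ in quasi-polynomial time. One might hope that the two costs simply combine.

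> Can $k$-GMMs be learned agnostically in time $d^{\mathrm{poly}(k,\log(1/\alpha))}$?

### 1.2 Our contributions

We answer this question negatively, both for SQ algorithms and, under a standard lattice assumption, for general algorithms. The lower bounds hold even when outliers can only be added.

**Definition 1.2.** A distribution $g$ is an *$\eta$-contaminated $k$-GMM* if $g\ge(1-\eta)M$ for some $k$-GMM $M$. A *$(k,\eta,\alpha)$-learner*, given access to any such $g$, outputs $\hat f$ with $d_{\rm TV}(\hat f,g)\le\alpha$ with probability at least $2/3$.

A $K$-agnostic learner with accuracy $\alpha/2$ is a $(k,\eta,\alpha)$-learner whenever $K\eta\le\alpha/2$.

**Theorem 1.3 (SQ lower bound).** *There are absolute constants $c,C>0$ such that the following holds. Let $0<\eta\le\alpha\le c$, $k\ge C\log(1/\alpha)\log(1/\eta)$ and $d\ge C$. Put*
$$m=\left\lfloor\min\left\{\frac{c\,k^2}{\alpha^2\log(1/\eta)},\ d^{1/3}\right\}\right\rfloor .$$
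*Every SQ $(k,\eta,\alpha)$-learner in $\mathbb R^d$ with tolerance $d^{-m/8}$ makes at least $e^{\sqrt d/6}$ queries.*

For large $d$, the theorem has three consequences.

- Taking $\eta=\alpha^2$, constant-factor agnostic learning has SQ complexity $d^{\tilde\Omega(k^2/\alpha^2)}$ once $k\gtrsim\log^2(1/\alpha)$.
- At accuracy $2^{-\Theta(\sqrt k)}$ the complexity is $d^{2^{\Omega(\sqrt k)}}$, even for an approximation factor of $2^{\Theta(\sqrt k)}$. In the realizable setting the exponent of $d$ is $O(k)$ at every accuracy.
- For any constant $A\ge1$, an SQ algorithm that reaches error $k^{-A}$ with complexity $d^{k^A}$ can tolerate only a $2^{-\Omega(k/\log k)}$ fraction of outliers.

Our second result is a reduction from Learning With Errors (LWE). It applies to every learner whose output density can be evaluated.

**Theorem 1.4 (Hardness from LWE, informal version of Corollary 5.2).** *For every constant $A$ there is $k=O(\log^2d)$ such that each of the following tasks, at accuracy $1/(2d)$, is as hard as LWE in dimension $d$:*

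1. *$d^A$-agnostic learning of $k$-GMMs, from any number of samples;*
2. *realizable learning of $k$-GMMs from $d^A$ samples.*

If LWE requires time $2^{d^{\Omega(1)}}$, then so do both tasks. This is doubly exponential in $\sqrt k$. If LWE is only assumed hard for polynomial time, realizable learning is already hard with $\omega(\log^2d)$ components. Under that assumption, Gupte, Vafa and Vaikuntanathan (2022) needed $d^{\Omega(1)}$ components, although their result holds at constant accuracy.

The usual hard instance replaces a Gaussian by $k$ "parallel pancakes", which produces an oscillation of frequency at most about $k$. We instead replace only a thin piece, of width and weight about $\alpha$, and this raises the frequency to about $k/\alpha$. The rest of the Gaussian now has a notch of width $\alpha$, and it must still be a mixture with *positive* weights. A uniform grid would use more than $1/\alpha$ components for it. We use $O(\log(1/\alpha)\log(1/\eta))$ components whose widths shrink geometrically towards the notch.

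The two lower bounds are our main contribution. The next theorem shows that the exponent in Theorem 1.3 is optimal up to a polynomial, even for learners that must be private and proper.

**Theorem 1.5 (Proper private learning).** *For $d\ge2$ and $\alpha,\varepsilon,\delta\in(0,1/2)$, there is a proper $(\varepsilon,\delta)$-differentially private 3-agnostic learner for $k$-GMMs with accuracy $\alpha$ whose sample size and running time are*
$$d^{\mathrm{poly}(k/\alpha)}\cdot\mathrm{poly}\big(\log(1/\delta)/\varepsilon\big).$$

We do not determine the exact exponent, and the range $k\ll\log^2(1/\alpha)$ is not settled here.

### 1.3 Paper organization

Section 2 fixes notation and collects the tools we cite. Section 3 builds the hard mixture. Sections 4 and 5 derive the SQ and LWE lower bounds from it. Section 6 gives the private learner, and Section 7 discusses related work.

## 2 Preliminaries

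We identify measures with their densities when these exist. We write $\mathcal N_d$ for the standard Gaussian on $\mathbb R^d$, $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$, and $\varphi=\varphi_1$. For finite measures, the *overlap* ${\rm ov}(f,f')$ is the mass of their minimum $f\wedge f'$. For distributions it equals $1-d_{\rm TV}(f,f')$.

A standard normal $Z$ satisfies $\Pr[|Z|\ge u]\le e^{-u^2/2}$. Poisson summation gives
$$a\sum_{y\in a\mathbb Z}\varphi_\sigma(t-y)=1+2\sum_{n\ge1}e^{-2\pi^2n^2\sigma^2/a^2}\cos(2\pi nt/a).\tag{2.1}$$
In particular, this sum is at most 2 when $\sigma\ge a/\pi$.

Norms and inner products of functions are taken under the standard Gaussian. Let $\mathcal P_m$ be the polynomials of degree at most $m$, and $\Pi_m$ the orthogonal projection onto them. Hypercontractivity (see O'Donnell, 2014) and Hölder's inequality give
$$\|P\|_4\le3^{m/2}\|P\|_2,\qquad\|P\|_2\le3^m\|P\|_1\qquad(P\in\mathcal P_m).\tag{2.2}$$
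For a Gaussian $G$ and $q\in\mathcal P_2$ with $\mathbb E_Gq^2=1$, Carbery and Wright (2001) proved
$$G(|q|\le t)=O(\sqrt t).\tag{2.3}$$

**Theorem 2.1 (Theorem 1.4 of Ivkov and Kothari, 2022).** *Let $w\in(0,1/2)$. There is an algorithm that receives $n=d^{\mathrm{poly}(1/w)}$ samples from $\mathcal N(\mu,\Sigma)$, up to $(1-w)n$ of which have been replaced arbitrarily, and outputs $2^{\mathrm{poly}(1/w)}$ pairs in time $n^{\mathrm{poly}(1/w)}$. With probability $0.99$, one pair $(\hat\mu,\hat\Sigma)$ satisfies, for $\Delta=\mathrm{poly}(1/w)$,*
$$(\mu-\hat\mu)(\mu-\hat\mu)^\top\preceq\Delta(\Sigma+\hat\Sigma),\quad \Sigma/\Delta\preceq\hat\Sigma\preceq\Delta\Sigma,\quad\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I\|_F\le\Delta.$$

Theorem 2.1 is used only for Theorem 1.5. There we work with exact real arithmetic and treat linear programming, eigenvalue computations and convex projections as polynomial-time operations. We suppress the dependence on bit lengths, which is also present in Theorem 2.1.

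### 2.1 Statistical queries and LWE

An *SQ algorithm with tolerance $\rho$* accesses $g$ by adaptively choosing functions $\phi:\mathbb R^d\to[-1,1]$. For each one it receives an arbitrary number within $\rho$ of $\mathbb E_g\phi$.

In *LWE* (Regev, 2009) we receive independent pairs $(a,b)$ with $a$ uniform in $\mathbb Z_q^d$. Either every $b$ is uniform and independent of $a$, or $b=\langle a,z\rangle+e \bmod q$ for a fixed secret $z$ and fresh noise $e\sim\chi$. Solving LWE means identifying the case with probability at least $0.6$ in both cases.

We take $z\in\{\pm1\}^d$ and $q>10d$. The noise $\chi$ is any known symmetric distribution with $\kappa:=\mathbb E\cos(2\pi e/q)\ge1/2$. For suitable $q=\mathrm{poly}(d)$ and discrete Gaussian noise, this version is as hard as standard LWE in dimension about $d/\log q$ (Brakerski et al., 2013; Micciancio, 2018).

### 2.2 Differential privacy

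An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* (DP) if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record (Dwork et al., 2006). Post-processing preserves privacy, and the parameters add under composition.

## 3 Hiding a high frequency in a small mixture

In this section we build a univariate mixture that differs noticeably from $\varphi$, but essentially only at very high frequencies.

**Proposition 3.1.** *There are absolute constants $c_1,C_1>0$ such that the following holds. Let $0<\eta\le\alpha\le c_1$, $\ell=\log(1/\eta)$ and $k\ge C_1\ell\log(1/\alpha)$. Then there are a univariate $k$-GMM $M$, a number*
$$\Lambda\ge\max\{c_1k/(\alpha\sqrt\ell),\ 5\sqrt\ell/\alpha\},$$
*and an explicit nonnegative measure $\nu$ on $[\Lambda,\infty)$ of mass $|\nu|\le0.14$, such that $h(t)=\int\cos(\xi t)\,d\nu(\xi)$ satisfies*

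1. *$(1-\eta)M\le(1+h-\eta/2)\varphi$ everywhere;*
2. *$\|h\|_2^2\ge20\alpha$.*

A *bump* is a function $t\mapsto w\,\varphi_\sigma(t-y)$ with $w\ge0$. A product of two bumps is a bump. So if $S$ is a nonzero sum of $k$ bumps, then $S\varphi$ is a multiple of a $k$-GMM.

Our goal is to approximate $1+h$ by such a sum. The first lemma handles a single scale, and the second combines the scales into a notch.

**Lemma 3.2.** *Let $\ell\ge1$ and $\tau>0$, and let $F:\mathbb R\to[0,1]$ vanish for $|t|>16\sqrt\ell\,\tau$. Then $F*\varphi_\tau$ is uniformly within $O(e^{-2\ell})$ of a sum of $O(\ell)$ bumps.*

*Proof.* Put $\sigma=\tau/\sqrt2$ and $a=\tau/\sqrt\ell$. We have
$$\varphi_\sigma(t-y)\varphi_\sigma(y-z)=\varphi_\tau(t-z)\,\varphi_{\tau/2}\big(y-\tfrac{t+z}2\big).$$
Sum this over $y\in a\mathbb Z$ using (2.1), and integrate against $F(z)$. Since $2\pi^2(\tau/2)^2/a^2\ge2\ell$, we obtain
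$$a\sum_{y\in a\mathbb Z}(F*\varphi_\sigma)(y)\,\varphi_\sigma(t-y)=(F*\varphi_\tau)(t)+O(e^{-2\ell}).$$
For $|y|>18\sqrt\ell\,\tau$ we have $(F*\varphi_\sigma)(y)\le e^{-4\ell}$. By (2.1), these terms contribute at most $2e^{-4\ell}$ in total. At most $36\ell+1$ terms remain. ∎

**Lemma 3.3 (Gaussian notch).** *Let $\ell\ge1$ and $s=2^{-J}$ for an integer $J\ge1$. Put $E(t)=e^{-t^2/(2s^2)}$ and $W=1_{[-4\sqrt\ell,4\sqrt\ell]}*\varphi$. Then $W-E/2$ is uniformly within $O(Je^{-2\ell})$ of a sum of $O(J\ell)$ bumps.*

*Proof.* Define
$$\tau_j=2^{-j},\qquad I_j=[-4\sqrt\ell\,\tau_j,\ 4\sqrt\ell\,\tau_j],\qquad V_j=1_{I_j}*\varphi_{\sqrt3\tau_{j+1}}.$$
Then $0\le V_j\le1$. The Gaussian tail bound gives $V_j\ge1-e^{-2\ell}$ on $I_{j+1}$ and $V_j\le e^{-2\ell}$ outside $I_{j-1}$. Let
$$D_j=V_j-1_{I_{j+1}}\quad(0\le j<J),\qquad D_J(t)=V_J(t)-\tfrac1{\sqrt3}e^{-2t^2/(3s^2)}.$$
We have $V_j*\varphi_{\tau_{j+1}}=1_{I_j}*\varphi_{\tau_j}$. Also, the function subtracted in $D_J$ becomes $E/2$ after convolution with $\varphi_{s/2}$. Therefore the following sum telescopes:
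$$\sum_{j=0}^JD_j*\varphi_{\tau_{j+1}}=W-E/2 .$$

In every $D_j$, the subtracted function lies in $[0,1]$ and is at most $e^{-2\ell}$ outside $I_{j+1}$. Hence $-e^{-2\ell}\le D_j\le1$ everywhere, and $|D_j|\le e^{-2\ell}$ outside $I_{j-1}$. So $D_j$ is uniformly within $e^{-2\ell}$ of $F_j=\max(D_j,0)1_{I_{j-1}}$. Apply Lemma 3.2 to each $F_j$ with $\tau=\tau_{j+1}$ and add the results. ∎

**Proof of Proposition 3.1.** Choose $s=2^{-J}\in[10^6\alpha,2\cdot10^6\alpha)$, and let $E,W$ be as in Lemma 3.3. Put
$$a=20s\sqrt\ell/k,\qquad\Lambda=\pi/a .$$
For $C_1$ large and $c_1$ small, we have $1\le J\le\log_2(1/\alpha)$, both stated bounds on $\Lambda$ hold, and $\Lambda s\ge2\sqrt\ell$.

**Step I. The pancakes.** By (2.1),
$$P(t):=a\sum_{y\in a\mathbb Z}\varphi_{1/\Lambda}(t-y)=1+2\sum_{n\ge1}e^{-2n^2}\cos(2n\Lambda t).$$
Thus $EP/2$ is an infinite sum of bumps. Keep the terms with $|y|\le4s\sqrt\ell$, of which there are at most $0.4k+1\le k/2$.

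The other terms contribute $O(e^{-2\ell})$ at every $t$. Indeed, if $|t|\ge2s\sqrt\ell$, then $E(t)\le e^{-2\ell}$ and $P(t)\le2$. Otherwise every omitted $y$ has $|t-y|\ge2s\sqrt\ell$, so
$$\varphi_{1/\Lambda}(t-y)=\sqrt2\,e^{-\Lambda^2(t-y)^2/4}\varphi_{\sqrt2/\Lambda}(t-y)\le\sqrt2\,e^{-2\ell}\varphi_{\sqrt2/\Lambda}(t-y),$$
and (2.1) bounds the sum.

**Step II. The frequencies.** For a standard normal $Z$ we have $E(t)\cos(\omega t)=\mathbb E\cos((\omega+Z/s)t)$. Hence
$$h_0(t):=\tfrac12E(t)(P(t)-1)=\int\cos(\xi t)\,d\nu_0(\xi),\qquad\nu_0=\sum_{n\ge1}e^{-2n^2}\mathcal N(2n\Lambda,s^{-2}).$$
The mass of $\nu_0$ is less than $0.14$. Let $\nu$ be its restriction to $[\Lambda,\infty)$. Then $\|h-h_0\|_\infty\le e^{-\Lambda^2s^2/2}\le e^{-2\ell}$.

On at least a fifth of $[-s,s]$ we have $\cos(2\Lambda t)\ge1/2$. At those points $h_0\ge0.04$, and so $h\ge0.03$. Thus $\|h\|_2^2\ge0.03^2\,\varphi(1)\cdot2s/5\ge20\alpha$, which is property 2.

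**Step III. The mixture.** Note that $(W-E/2)+EP/2=W+h_0$. For $C_1$ large, Lemma 3.3 uses at most $k/2$ bumps. Together with Step I, we get a sum $S$ of at most $k$ bumps with
$$\|S-(W+h)\|_\infty=O(J\eta^2)\le\eta/100 .$$
Moreover, $\int W\varphi\ge1-e^{-4\ell}$ and $\int h\varphi=\int e^{-\xi^2/2}d\nu\ge0$. Hence $\int S\varphi\ge1-\eta/50$.

Let $M=S\varphi/\int S\varphi$. Using $W\le1$ and $1+h\ge0.86$,
$$(1-\eta)M\le(1-0.98\eta)(1+h+0.01\eta)\varphi\le(1+h-\eta/2)\varphi .\qquad∎$$

We will plant this mixture along a hidden direction. Call $u:\mathbb R\to\mathbb R$ *admissible* if $\|u-h\|_\infty\le\eta/2$ and $\int u\varphi=0$.

**Corollary 3.4.** *If $u$ is admissible, then $|u|\le1/4$ and $\|u\|_2^2\ge19\alpha$. For every unit vector $v\in\mathbb R^d$, the density*
$$g_v(x)=\mathcal N_d(x)\,(1+u(v\cdot x))$$
*is an $\eta$-contaminated $k$-GMM.*

*Proof.* The bounds on $u$ follow from $|h|\le0.14$ and $u^2\ge h^2-\eta$. Let $M_v$ be the product of $M$ along $v$ and a standard Gaussian on $v^\perp$. This is a $k$-GMM, and property 1 gives $g_v\ge(1-\eta)M_v$. ∎

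## 4 From the hard mixture to an SQ lower bound

High frequencies are almost orthogonal to polynomials of low degree. We first make the orthogonality exact, and then apply the hidden-direction method of Diakonikolas, Kane and Stewart (2017).

**Lemma 4.1.** *For every $m\le\Lambda^2/10$, there is an admissible $u$ orthogonal to $\mathcal P_m$.*

*Proof.* The $j$-th normalized Hermite coefficient of $e^{i\xi t}$ is $(i\xi)^je^{-\xi^2/2}/\sqrt{j!}$. Also $\sum_{j\le m}\xi^{2j}/j!\le2^me^{\xi^2/2}$. By Cauchy–Schwarz and (2.2), every $P\in\mathcal P_m$ satisfies
$$|\langle h,P\rangle|\le2^{m/2}e^{-\Lambda^2/4}\|P\|_2\le(3\sqrt2)^me^{-\Lambda^2/4}\|P\|_1\le e^{-\Lambda^2/10}\|P\|_1\le\tfrac\eta2\|P\|_1 .$$
The last step uses $\Lambda^2\ge25\ell$. By the Hahn–Banach theorem, there is $u_0$ with $\|u_0\|_\infty\le\eta/2$ and $\langle u_0,P\rangle=\langle h,P\rangle$ for all $P\in\mathcal P_m$. Take $u=h-u_0$. ∎

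**Proof of Theorem 1.3.** For $c$ small and $C$ large, Proposition 3.1 applies and $1\le m\le\Lambda^2/10$. Take $u$ from Lemma 4.1 and write $u_v(x)=u(v\cdot x)$.

By Hoeffding's inequality and a union bound, there is a set $\mathcal V$ of $\lfloor e^{\sqrt d/5}\rfloor$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Put $\rho=d^{-m/8}$. For distinct $v,v'\in\mathcal V$, the Hermite expansion of $u$ gives
$$|\langle u_v,u_{v'}\rangle|=\Big|\sum_{j>m}\hat u_j^2\,(v\cdot v')^j\Big|\le\rho^2\|u\|_2^2 .$$

*The distributions are far apart.* Since $|u_v-u_{v'}|\le1/2$ and $\rho^2\le1/2$,
$$d_{\rm TV}(g_v,g_{v'})=\tfrac12\|u_v-u_{v'}\|_1\ge\|u_v-u_{v'}\|_2^2\ge\|u\|_2^2>2\alpha .$$
So any hypothesis is within $\alpha$ of at most one $g_v$.

*Each query detects few of them.* Fix a query $\phi$, and let $r$ be the number of $v\in\mathcal V$ with $|\langle\phi,u_v\rangle|>\rho$. Summing these $u_v$ with suitable signs,
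$$r^2\rho^2\le\Big\|\sum\pm u_v\Big\|_2^2\le(r+r^2\rho^2)/16 .$$
Hence $r\le\rho^{-2}$. For every other $v$, the number $\mathbb E_{\mathcal N_d}\phi$ is a valid answer for $g_v$.

Let the oracle give this answer whenever it is valid. Fix the random bits of a learner that makes $Q$ queries, and consider the run in which every answer is $\mathbb E_{\mathcal N_d}\phi$. This is the actual run for all but $Q\rho^{-2}$ vectors $v$, and its output is correct for at most one $v$. Averaging over $v$ and the random bits gives $Q\rho^{-2}+1\ge\frac23|\mathcal V|$. Since $m\le d^{1/3}$, we have $\rho^{-2}=e^{o(\sqrt d)}$, and the theorem follows. ∎

## 5 From LWE to density estimation

We say that a learner *runs in time $T$* if it halts within $T$ steps and its output density can be evaluated within $T$ steps.

**Theorem 5.1.** *Let $d$ be sufficiently large, $0<\eta\le\alpha\le1/d$ and $k\ge C_1\log(1/\alpha)\log(1/\eta)$. If a $(k,\eta,\alpha)$-learner in $\mathbb R^d$ runs in time $T\le e^{d/2}$, then LWE in dimension $d$ can be solved in time $\mathrm{poly}(T,k,1/\alpha,\log q)$.*

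The idea is to lift $a$ to a Gaussian vector $x$, so that $b$ predicts $\cos(\xi\,v\cdot x)$ for $v=z/\sqrt d$. The frequency $\xi$ can be chosen afresh for each sample without changing $v$. Drawing it from $\nu$ produces the function $h$.

*Proof.* Take $\nu,h,\Lambda$ from Proposition 3.1, and note that $\Lambda\ge5d$. Let $r=10d$ and $\kappa_1=(1-1/r)^d\ge0.9$. Let
$$\Phi(y)=\sum_{|n|<r}(1-|n|/r)e^{2\pi iny}\in[0,r]$$
be the Fejér kernel. Since $r<q$, for every real $y$ we have
$$\frac1q\sum_{j\in\mathbb Z_q}\Phi(j/q-y)=1,\qquad\frac1q\sum_{j\in\mathbb Z_q}\Phi(j/q-y)\,e^{\pm2\pi ij/q}=(1-1/r)\,e^{\pm2\pi iy}.\tag{5.1}$$

**Step I. An ideal experiment.** Draw $\xi\sim\nu/|\nu|$ and $x\sim\mathcal N_d$, and put $\lambda=\xi/(2\pi\sqrt d)$. Draw the coordinates of $a$ independently, with
$$\Pr[a_t=j\mid x,\xi]=\Phi(j/q-\lambda x_t)/q .$$
Generate $b$ from $a$ as in the LWE problem. Accept $x$ with probability
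$$\frac12\Big(1+\frac{|\nu|}{\kappa\kappa_1}\cos(2\pi b/q)\Big)\in[0,1].$$

If $b$ is uniform, the accepted points have law $\mathcal N_d$. If $b=\langle a,z\rangle+e$, then (5.1) and the symmetry of $\chi$ give
$$\mathbb E[\cos(2\pi b/q)\mid x,\xi]=\kappa\kappa_1\cos(\xi\,v\cdot x).$$
In this case the accepted points have density $\mathcal N_d(x)(1+h(v\cdot x))/(1+\bar h)$, where
$$0\le\bar h=\textstyle\int h\varphi\le e^{-\Lambda^2/2}\le\eta/4 .$$
This density is $g_v$ for an admissible $u$. By Corollary 3.4, it is an $\eta$-contaminated $k$-GMM, and
$$d_{\rm TV}(g_v,\mathcal N_d)=\tfrac12\|u\|_1\ge2\|u\|_2^2\ge38\alpha .$$
In both cases a point is accepted with probability at least $1/2$.

**Step II. Simulation.** Averaging over $x_t$ gives
$$q\Pr[a_t=j\mid\xi]=\sum_{|n|<r}(1-|n|/r)\,e^{2\pi inj/q}e^{-n^2\xi^2/(2d)}=1+O(e^{-12d}).$$
So, given $\xi$, the vector $a$ is within $e^{-d}$ of uniform in total variation.

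Given an input pair $(a,b)$, draw $\xi$, and then draw $x$ from its ideal conditional law given $(a,\xi)$. Its coordinates are independent, with densities proportional to $\varphi(x_t)\Phi(a_t/q-\lambda x_t)$. Each can be sampled by rejection in $O(r)$ expected trials. Accept $x$ as in Step I. This does not use the secret, and it reproduces the ideal experiment up to total variation $e^{-d}$. It involves only Gaussian sampling and elementary functions, so it can be carried out to the precision the learner reads.

**Step III. The test.** Process $400T$ pairs. Except with probability $0.005+o(1)$, this yields $T$ accepted points that agree with the ideal experiment. Run the learner on them to get $\hat f$. Using $O(1/\alpha^2)$ evaluations, estimate
$$d_{\rm TV}(\hat f,\mathcal N_d)=\mathbb E_{\mathcal N_d}(1-\hat f/\mathcal N_d)_+$$
to within $\alpha$ with probability $0.99$. When the learner succeeds, this distance is at most $\alpha$ in the uniform case and at least $37\alpha$ in the other. So the test is correct with probability at least $0.6$. ∎

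**Corollary 5.2.** *Fix $A\ge1$, let $d$ be sufficiently large, and let $k=\lceil C_1(A+2)\log^2d\rceil$. Suppose that $k$-GMMs can be learned to accuracy $1/(2d)$ in time $T\le e^{d/2}$, either by a $d^A$-agnostic learner or by a realizable learner that uses at most $d^A$ samples. Then LWE in dimension $d$ can be solved in time $\mathrm{poly}(T,d,\log q)$.*

*Proof.* Take $\alpha=1/d$ and $\eta=d^{-A-2}$. The agnostic learner is a $(k,\eta,\alpha)$-learner because $d^A\eta\le\alpha/2$. If $g\ge(1-\eta)M$, then $d^A$ samples from $g$ are within $d^{-2}$ in total variation of $d^A$ samples from $M$. So the realizable learner is a $(k,\eta,\alpha)$-learner too. Apply Theorem 5.1. ∎

## 6 Proper agnostic private learning of GMMs

We now prove Theorem 1.5. In this section, "poly" without arguments means $(k/\alpha)^{O(1)}$. The learner has four steps.

**Step I.** Find a short list of crude approximations to the components, and divide space into corresponding cells.

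**Step II.** Smooth the data in each cell. This gives an estimate that overlaps a good mixture almost as much as $g$ does.

**Step III.** Compute this estimate on many disjoint batches, and use the results to release private synthetic samples.

**Step IV.** Compute the estimate once more on the synthetic samples, and round it to a $k$-GMM.

### 6.1 A short list of crude approximations

For Gaussians $G,H$ and $R\ge2$, write $G\sim_RH$ if
$$R^{-1}\,\mathbb E_Hq^2\le\mathbb E_Gq^2\le R\,\mathbb E_Hq^2\qquad\text{for all }q\in\mathcal P_2 .$$
This relation is symmetric, and $G\sim_RH\sim_{R'}H'$ implies $G\sim_{RR'}H'$. An eigenvalue computation either verifies it or finds a violating $q$. Claim A.1 relates it to distances between parameters. A *slab* is a set $\{|q|\le t\}$ with $q\in\mathcal P_2$.

**Lemma 6.1.** *Given Gaussians $H_1,\dots,H_L$, $R\ge2$ and $\gamma\in(0,1)$, one can compute sets $C_1,\dots,C_L$, each a Boolean combination of at most $L$ slabs, such that for some $R'=O(R^2/\gamma^5)$:*

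1. *$G(C_j)\ge1-L\gamma$ whenever $G\sim_RH_j$;*
2. *$C_i\cap C_j=\emptyset$ unless $H_i\sim_{R'}H_j$.*

*Proof.* Consider a pair with $H_i\not\sim_{R'}H_j$. After possibly exchanging $i$ and $j$, we have $q\in\mathcal P_2$ with $\mathbb E_{H_i}q^2=1$ and $\mathbb E_{H_j}q^2>R'$. Assign the slab $\{|q|\le\sqrt{R/\gamma}\}$ to $i$ and its complement to $j$.

By Markov's inequality, any $G\sim_RH_i$ gives the slab mass at least $1-\gamma$. By (2.3), any $G\sim_RH_j$ gives it mass $O((R^2/(\gamma R'))^{1/4})\le\gamma$. Let $C_j$ be the intersection of the sets assigned to $j$. ∎

**Lemma 6.2.** *Let $w\in(0,1/2)$ and $L=\lceil4/w\rceil$. From samples of $g$, in time $d^{\mathrm{poly}(1/w)}\beta^{-O(1)}$, one can compute Gaussians $H_1,\dots,H_L$ with the following property. For each fixed Gaussian $G$ with ${\rm ov}(g,G)\ge w$, with probability $1-\beta$ some $j$ satisfies $G\sim_RH_j$, where $R=\mathrm{poly}(1/w)$.*

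*Proof.* Couple $g$ and $G$ so that they agree with probability at least $w$. With probability $0.99$, a large sample from $g$ is then a sample from $G$ with at most a $1-w/2$ fraction replaced. Run Theorem 2.1 independently $O(\log(2/\beta))$ times and pool the nondegenerate candidates. By Claim A.1, with probability $1-\beta/2$ one of them satisfies $G\sim_{R_0}H$, where $R_0=\mathrm{poly}(1/w)$.

It remains to prune the pool. Let $R'$ come from Lemma 6.1 with parameters $R_0$ and $\gamma=w/(4L)$. Greedily choose a maximal family of candidates no two of which are related by $\sim_{R'}$. If it has more than $L$ members, apply Lemma 6.1 to $L$ of them. The sets $C_j$ are disjoint, so with fresh samples we can find one with $g(C_j)<w/2$. Delete that candidate and repeat. We take enough samples that all these choices are correct with probability $1-\beta/2$.

If $G\sim_{R_0}H_j$ held for a deleted candidate, then ${\rm ov}(g,G)\le g(C_j)+G(C_j^c)<w$, a contradiction. So the candidate near $G$ survives. Output the final maximal family, padded with repetitions, and take $R=R_0R'$. ∎

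### 6.2 Smoothing within a cell

Fix a Gaussian $H$ and use coordinates in which $H=\mathcal N_d$. Let $U_\theta$ be the Markov kernel $x\mapsto x\cos\theta+Z\sin\theta$, where $Z\sim\mathcal N_d$. It acts on measures and on functions, and it is reversible for $H$. It multiplies the degree-$j$ Hermite part of a function by $\cos^j\theta$.

**Lemma 6.3.** *Let $G\sim_RH$ and $\theta\in(0,1)$, and let $D$ be a Boolean combination of $n\ge1$ slabs. Then the measures $U_\theta(1_DG)$ and $1_DG$ have $L_1$ distance at most $nR^{O(1)}\theta^{2/5}$.*

*Proof.* Let $X\sim G$ and $Y=X\cos\theta+Z\sin\theta$, and let $q\in\mathcal P_2$. For fixed $Z$, the difference $q(X)-q(Y)$ is quadratic in $X$. We may therefore replace $G$ by $H$ at the cost of a factor $R$, which gives
$$\mathbb E(q(X)-q(Y))^2\le2R\theta^2\,{\rm Var}_H\,q .\tag{6.1}$$

Let $q_0=\log(G/H)$. By reversibility, the KL divergence of $(X,Y)$ from $(Y,X)$ equals $\mathbb E[q_0(X)-q_0(Y)]$. By (6.1), Claim A.1 and Pinsker's inequality, the two pairs are within $R^{O(1)}\sqrt\theta$ in total variation.

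Next, let $\mathbb E_Gq^2=1$. By (2.3) and (6.1), the signs of $q(X)$ and $q(Y)$ differ with probability $O(\sqrt t+R^2\theta^2/t^2)$ for every $t>0$. Taking $t=\theta^{4/5}$ gives $\Pr[1_D(X)\ne1_D(Y)]=O(nR^2\theta^{2/5})$.

For $|\phi|\le1$, the first bound compares $\mathbb E\,1_D(X)\phi(Y)$ with $\mathbb E\,1_D(Y)\phi(X)$. The second compares the latter with $\mathbb E\,1_D(X)\phi(X)$. ∎

**Lemma 6.4.** *Let $D$ be a set with a membership test, $B\ge2$ and $\theta,\gamma\in(0,1/2)$. Put $g_0=(1_Dg)\wedge BH$ and $B'=B/\gamma$. In time $d^{\mathrm{poly}(\log B,1/\theta,1/\gamma)}\beta^{-O(1)}$, one can compute a function $0\le f\le B'H$ such that, with probability $1-\beta$,*
$$\int f\le g(D)+O(\gamma),\qquad\int(U_\theta g_0-f)_+=O(\gamma).$$

*Proof.* Set
$$\theta'=\frac{\gamma^2\theta}{\sqrt{2\log(B'/\gamma)}},\qquad m=\Big\lceil\frac{2\log(B'/\gamma)}{\theta'^2}\Big\rceil,\qquad\zeta=\frac\gamma{3^mB'} .$$
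Then $\cos^m\theta\le\cos^m\theta'\le\gamma/B'$.

Draw $x_1,\dots,x_n\sim g$ and $y_1,\dots,y_n\sim H$, with empirical measures $\hat g$ and $\hat H$. For $n=\mathrm{poly}(d^m,1/\zeta,1/\beta)$, with probability $1-\beta$ the following hold for all $P,P'\in\mathcal P_{2m}$:

- $\mathbb E_{\hat H}P_+\le\mathbb E_HP_++\zeta\|P\|_2$;
- $H(P\ge1)\le\hat H(P\ge1)+\zeta$;
- $\hat g$ and $g$ differ by at most $\zeta$ on $D\cap\{P>0\}\cap\{P'>0\}$.

For the first, symmetrization and contraction bound the expected supremum over $\|P\|_2\le1$ by $2\sqrt{\dim\mathcal P_{2m}/n}$. The other two follow from the VC inequality.

Solve the linear program that maximizes $\frac1n\sum\omega_i$ over $\omega_i\in[0,1_D(x_i)]$ and $\omega_i'\in[0,B']$, subject to
$$\sum_i\omega_iP(x_i)=\sum_i\omega_i'P(y_i)\qquad\text{for all }P\in\mathcal P_{2m}.$$
Define $p\in\mathcal P_{2m}$ by $\langle p,P\rangle=\frac1n\sum\omega_iP(x_i)$. Output $f=H\cdot{\rm clip}_{[0,B']}(U_\theta p)$.

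*A bounded function with nearly the same moments.* The constraints give $\langle p,P\rangle\le B'\,\mathbb E_HP_++B'\zeta\|P\|_2$. The first term is the support function of the compact convex set $\{\Pi_{2m}F:0\le F\le B'\}$. Hence some $0\le F\le B'$ satisfies $\|\Pi_{2m}F-p\|_2\le B'\zeta$. It follows that
$$\mathbb E_HF\le g(D)+2\gamma,\qquad\|f/H-U_\theta F\|_2\le B'\zeta+B'\cos^{2m}\theta\le2\gamma .\tag{6.2}$$
This proves the bound on $\int f$.

*The program keeps most of $g_0$.* By linear programming duality, there is $P^*\in\mathcal P_{2m}$ such that $(\omega,\omega')$ maximizes
$$\tfrac1n\sum\omega_i(1-P^*(x_i))+\tfrac1n\sum\omega_i'P^*(y_i)$$
under the interval constraints alone, and the maximum is at most 1. Consequently $\omega_i=1$ whenever $x_i\in D$ and $P^*(x_i)<1$, and also $B'\,\mathbb E_{\hat H}P^*_+\le1$. The latter gives $g_0(P^*\ge1)\le B(1/B'+\zeta)\le2\gamma$.

Let $Q\in\mathcal P_m$ with $\|Q\|_2\le1$. By (2.2), $\|Q^2\|_2\le3^m$. Writing $\min(Q^2,1)=\int_0^11\{Q^2>t\}\,dt$, we obtain
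$$\langle F,Q^2\rangle\ge\langle p,Q^2\rangle-\gamma\ge\int_{D\cap\{P^*<1\}}\min(Q^2,1)\,dg-2\gamma\ge\int\min(Q^2,1)\,dg_0-4\gamma .\tag{6.3}$$

*From squares to smoothed indicators.* Fix a set $A$. The function $\phi=U_\theta1_A$ takes values in $[0,1]$. Gaussian integration by parts gives $\|\nabla\phi\|\le\cot\theta\le1/\theta$. Put $\psi=U_{\theta'}\sqrt\phi$ and $Q=\Pi_m\psi$. Then $\|Q\|_2\le1$ and $\|Q^2-\psi^2\|_1\le2\gamma/B'$.

Let $X_t=X\cos t+Z\sin t$ for independent $X,Z\sim H$. The derivative $X_t'$ is a standard Gaussian independent of $X_t$. By Jensen's inequality,
$$\Gamma:=\phi(X_{\theta'})-\phi(X)=\int_0^{\theta'}\nabla\phi(X_t)\cdot X_t'\,dt$$
is subgaussian with variance proxy $(\theta'/\theta)^2$. Thus $\Pr[|\Gamma|>\gamma^2]\le2\gamma/B'$. Also $|\psi^2-\phi|(X)\le2\,\mathbb E[|\Gamma|^{1/2}\mid X]$.

Together these bounds give $\langle F',|Q^2-\phi|\rangle=O(\gamma)$ for every $0\le F'\le B'$ with $\mathbb E_HF'\le2$. Use this in (6.3), once with $F'=F$ and once with $F'=g_0/H$. We get
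$$\langle U_\theta F,1_A\rangle=\langle F,\phi\rangle\ge\int\phi\,dg_0-O(\gamma)=(U_\theta g_0)(A)-O(\gamma).$$
Since $A$ was arbitrary, (6.2) completes the proof. ∎

**Proposition 6.5.** *There are $L,R=\mathrm{poly}$ and $B'=2^{\mathrm{poly}}$, and an algorithm running in time $d^{\mathrm{poly}}\beta^{-O(1)}$, that outputs Gaussians $H_1,\dots,H_L$ and a function $0\le f\le B'\sum_jH_j$. For every $g$ and every fixed $k$-GMM $M=\sum w_iG_i$, with probability $1-\beta$,*
$$\int f\le1+\alpha,\qquad{\rm ov}(f,M_0)\ge{\rm ov}(g,M)-\alpha .$$
*Here $M_0=\sum_{i\in I}w_iG_i$ is a partial sum in which every $G_i$ satisfies $G_i\sim_RH_{j(i)}$ for some $j(i)$.*

*Proof.* Let $w=\alpha/(2k)$ and $I=\{i:{\rm ov}(g,G_i)\ge w\}$. Then ${\rm ov}(g,M_0)\ge{\rm ov}(g,M)-\alpha/2$. Lemma 6.2, with a union bound over $I$, provides the list.

Apply Lemma 6.1 with $\gamma$ a small constant multiple of $\alpha/L$. Define
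$$D_j=C_j\setminus\bigcup_{j'<j}C_{j'},\qquad M_j=1_{D_j}\sum_{i\in I:\ G_i\sim_{RR'}H_j}w_iG_i .$$
The set $C_{j(i)}$ is covered by cells $D_j$ with $H_j\sim_{R'}H_{j(i)}$. So $\sum_{j=1}^LM_j\le M_0$, and the difference has mass at most $L\gamma$.

By Claim A.1, for some $B=2^{\mathrm{poly}}$ the measure $M_j'=M_j\wedge BH_j$ contains all but $\gamma$ of the mass of $M_j$. Let $U^j$ be the kernel $U_\theta$ associated with $H_j$. By Lemma 6.3, for some $\theta=1/\mathrm{poly}$ the measures $U^jM_j$ and $M_j$ are within $\gamma$ in $L_1$.

Compute $f_j$ from Lemma 6.4 for $(H_j,D_j)$ using fresh samples, and put $f=\sum f_j$. Then $\int f\le1+O(L\gamma)$. The measure $U^j(g\wedge M_j')$ lies below both $U^jM_j$ and $U^j((1_{D_j}g)\wedge BH_j)$. Hence
$${\rm ov}(f_j,M_j)\ge{\rm ov}(g,M_j')-O(\gamma)\ge{\rm ov}(g,M_j)-O(\gamma).$$
Summing over $j$ gives ${\rm ov}(f,M_0)\ge{\rm ov}(g,M_0)-O(L\gamma)$.

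If a subroutine fails to return a valid output in time, we return $f=0$ and a default list. Thus $0\le f\le B'\sum_jH_j$ holds on every input. ∎

### 6.3 Rounding to a mixture

**Lemma 6.6.** *Suppose we can evaluate an integrable $f\ge0$ and are given $H_1,\dots,H_L$, where $L,R=\mathrm{poly}$. Let $M^*=\sum w_iG_i$ be an unknown $k$-GMM with $G_i\sim_RH_{j(i)}$ for all $i$. With $d^{O(1)}2^{\mathrm{poly}}$ operations and evaluations, we can find, with probability $0.99$, a $k$-GMM $\hat M$ with ${\rm ov}(f,\hat M)\ge{\rm ov}(f,M^*)-4\alpha$.*

*Proof.* At a cost of $\alpha$, assume that the weights are multiples of $1/\lceil k/\alpha\rceil$. We describe a trial that succeeds with probability $2^{-\mathrm{poly}}$. It starts by guessing the weights and the indices $j(i)$.

Describe component $i$ in coordinates where $H_{j(i)}=\mathcal N_d$. Put $\Delta=2R$. By Claim A.1, the true parameter $\vartheta_i^*$ lies in the convex set $\Theta_\Delta$ defined there, which has Euclidean diameter at most $4\Delta$. Initialize every $\vartheta_i$ to $(0,I)$.

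Let $M'=\sum w_i\mathcal N(\vartheta_i)$ be the current mixture, and suppose that ${\rm ov}(f,M')<{\rm ov}(f,M^*)-\alpha$. For $A=\{M'\le f\}$ we have
$${\rm ov}(f,M')=M'(A)+f(A^c),\qquad{\rm ov}(f,M^*)\le M^*(A)+f(A^c).$$
So some $i$ satisfies $\mathcal N(\vartheta_i^*)(A)-\mathcal N(\vartheta_i)(A)>\alpha$.

Let $\tau=1/(2\Delta)$ and $\phi=1_A*\mathcal N(0,\tau I)$, and define
$$V(x)=\big(\nabla\phi(x),\tfrac12\nabla^2\phi(x)\big)=\mathbb E\Big[1_A(x+\sqrt\tau Z)\Big(\frac Z{\sqrt\tau},\frac{ZZ^\top-I}{2\tau}\Big)\Big].$$
Bessel's inequality gives $\|V(x)\|\le4\Delta$. Along the segment $(\mu_t,\Sigma_t)$ from $\vartheta_i$ to $\vartheta_i^*$, the heat equation gives
$$\frac d{dt}\mathcal N(\mu_t,\Sigma_t)(A)=\mathbb E_{x\sim\mathcal N(\mu_t,\Sigma_t-\tau I)}\langle V(x),\vartheta_i^*-\vartheta_i\rangle .$$
This exceeds $\alpha$ for some $t$. For that $t$, the set $\{x:\langle V(x),\vartheta_i^*-\vartheta_i\rangle\ge\alpha/2\}$ has mass at least $\alpha/(32\Delta^2)$ under $G'=\mathcal N(\mu_t,\Sigma_t-\tau I)$. By part 1 of Claim A.1, $G'\sim_{\mathrm{poly}}H':=\mathcal N(0,(1-\tau)I)$. By part 3, the set has $H'$-mass at least $2^{-\mathrm{poly}}$.

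One step of the trial picks $i$ uniformly and draws $x\sim H'$. With $d^{O(1)}\mathrm{poly}$ evaluations, it computes an estimate $\hat V$ that is within $\alpha/(16\Delta)$ of $V(x)$ with probability $1/2$. It then replaces $\vartheta_i$ by the projection of $\vartheta_i+\alpha\hat V/(100\Delta^2)$ onto $\Theta_\Delta$.

With probability $2^{-\mathrm{poly}}$, we have $\langle\hat V,\vartheta_i^*-\vartheta_i\rangle\ge\alpha/4$ and $\|\hat V\|\le5\Delta$. The step then decreases $\sum_i\|\vartheta_i-\vartheta_i^*\|^2$ by at least $\alpha^2/(400\Delta^2)$. This sum starts at $2k\Delta^2$ or less. So a trial of poly steps visits a mixture with ${\rm ov}(f,M')\ge{\rm ov}(f,M^*)-\alpha$ with probability $2^{-\mathrm{poly}}$.

Run $2^{\mathrm{poly}}$ trials. For each visited mixture, estimate ${\rm ov}(f,M')=\mathbb E_{M'}\min(1,f/M')$ to within $\alpha$, and return the best. ∎

### 6.4 The private learner

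**Proof of Theorem 1.5.** We assume $\alpha\le1/20$ and prove the bound $3\,{\rm OPT}+16\alpha$. Rescaling $\alpha$ then gives the theorem.

Let $n_0$ be the sample size of Proposition 6.5 for $\beta=0.01$. Set
$$Y=B'L,\quad N=\lceil400Yn_0\rceil,\quad\varepsilon_0=\frac\varepsilon N,\quad\delta_0=\frac\delta N,\quad r_0=\Big\lceil\frac{\log(1/\delta_0)}{\varepsilon_0}\Big\rceil,\quad T=\Big\lceil\frac{r_0}\alpha\Big\rceil .$$
Define $\Psi(r)=\sum_{i=0}^{r-1}\min\{1,\delta_0e^{\varepsilon_0i}\}$. This function is nondecreasing and 1-Lipschitz, and
$$r-r_0\le\Psi(r)\le r,\qquad\Psi(r+1)\le e^{\varepsilon_0}\Psi(r)+\delta_0 .$$

Run Proposition 6.5 with $\beta=0.01/T$ on $T$ disjoint batches, obtaining $f_1,\dots,f_T$. Let $r(x,y)=|\{t:0<y\le f_t(x)\}|$. Perform $N$ independent rounds of the following.

1. Pick a batch $t$ uniformly.
2. Pick $(x,y)$ uniformly under the graph of that batch's function $B'\sum_jH_j$. This region has volume $Y$.
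3. If $y\le f_t(x)$, release $x$ with probability $\Psi(r(x,y))/(2r(x,y))$. In all other cases release $\bot$.

The accepted pair has sub-probability density $\Psi(r(x,y))/(2TY)$. Run Proposition 6.5 on the first $n_0$ released points, and apply Lemma 6.6 to its output. If too few points were released, return $\mathcal N_d$. The total time is as claimed.

**Privacy analysis.** Fix the internal randomness of the batch computations. Changing one record changes one $f_t$. So $r$ changes by at most 1, and the regions where it increases and decreases each have volume at most $Y$.

By the last inequality for $\Psi$, every event that excludes $\bot$ satisfies the $(\varepsilon_0,\delta_0)$ privacy inequality. The probability of $\bot$ is at least $1/2$ and changes by at most $1/(2T)$. It therefore changes by a factor of at most $1+1/T\le e^{\varepsilon_0}$. Each round is thus $(\varepsilon_0,\delta_0)$-DP. Composition and post-processing give $(\varepsilon,\delta)$-DP.

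**Utility analysis.** We may assume ${\rm OPT}\le1/3$. Fix a $k$-GMM $M$ with $\eta:=d_{\rm TV}(g,M)\le{\rm OPT}+\alpha$. With probability $0.99$ all batches succeed. In that case $u(x)=\frac1T\int\Psi(r(x,y))\,dy$ satisfies $\int u\le1+\alpha$, and
$${\rm ov}(u,M)\ge\frac1T\int\!\!\int_0^{M(x)}(r(x,y)-r_0)\,dy\,dx=\frac1T\sum_t{\rm ov}(f_t,M)-\frac{r_0}T\ge1-\eta-2\alpha .$$
In particular $\int u\ge1/2$, so each round releases a point with probability at least $1/(4Y)$. With probability $0.99$, at least $n_0$ points are released. They are independent samples from $\tilde g=u/\int u$, and ${\rm ov}(\tilde g,M)\ge1-\eta-3\alpha$.

The last run of Proposition 6.5 gives $f$ and $M_0\le M$ with $\int f\le1+\alpha$ and ${\rm ov}(f,M_0)\ge1-\eta-4\alpha$. Complete $M_0$ to a $k$-GMM $M^*$ by replacing each omitted component with $H_1$. Lemma 6.6 returns $\hat M$ with ${\rm ov}(f,\hat M)\ge1-\eta-8\alpha$. Therefore
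$${\rm ov}(\hat M,M)\ge{\rm ov}(f,\hat M)+{\rm ov}(f,M)-\int f\ge1-2\eta-13\alpha .$$
With probability at least $0.96$, we conclude that $d_{\rm TV}(\hat M,g)\le3\eta+13\alpha\le3\,{\rm OPT}+16\alpha$. ∎

## 7 More on related work

**Learning GMMs.** Moitra and Valiant (2010) learn realizable mixtures in polynomial time for fixed $k$. Bakshi et al. (2022) make this robust, and Liu and Moitra (2022) obtain error $\tilde O(\eta)$ for fixed $k$ under further assumptions on the mixture. These results are consistent with Theorem 1.3, in which $k$ grows with $\log(1/\eta)$. Ashtiani, Majid and Narayanan (2024) improve the private sample complexity in the realizable setting, with an inefficient algorithm. By Corollary 5.2, under LWE no such learner can run in polynomial time, even for polylogarithmic $k$.

**Sources of the lower-bound techniques.** Approximating a Gaussian by a grid of narrower Gaussians appears in Moitra and Valiant (2010). Parallel pancakes and the correlation argument of Section 4 are due to Diakonikolas, Kane and Stewart (2017). Obtaining exact moment matching by duality is also standard; see Diakonikolas et al. (2021). The geometric scales in Lemma 3.3 are inspired by the rational approximation of $|x|$ by Newman (1964), which has the same root-exponential rate.

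Bruna et al. (2021) first connected GMMs to lattice problems, using rejection sampling. The lifting of LWE samples to Gaussian vectors follows Gupte, Vafa and Vaikuntanathan (2022). Under subexponential LWE, they also exclude polynomial time for $(\log d)^{1+\epsilon}$ components. Under that type of assumption, our bound for $O(\log^2d)$ components is $2^{d^{\Omega(1)}}$. Varying the scale of the lift between samples was used by Diakonikolas et al. (2022) for learning halfspaces.

**Sources of the algorithmic techniques.** List decoding the components and then aggregating privately is the outline of Afzali, Ashtiani and Liaw (2024). Turning non-private estimates into private synthetic data, and then learning again, is due to Afzali et al. (2026). Our sampler is a variant that loses no constant factor in the overlap. The function $\Psi$ is modelled on the partition selection rule of Desfontaines et al. (2022). The linear program in Lemma 6.4 is related to the polynomial filtering of Klivans et al. (2025), and the rotation argument in its proof is that of Maurey and Pisier (Pisier, 1986).

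## A Additional facts

For $\Delta\ge2$, define
$$\Theta_\Delta=\{(\mu,\Sigma):\ \|\mu\|\le\Delta,\ \|\Sigma-I\|_F\le\Delta,\ \Sigma\succeq I/\Delta\}.$$

**Claim A.1.** *Let $H=\mathcal N_d$ and $G=\mathcal N(\mu,\Sigma)$.*

1. *If $(\mu,\Sigma)\in\Theta_\Delta$, then $G\sim_{\Delta^{O(1)}}H$.*
2. *If $G\sim_RH$, then $(\mu,\Sigma)\in\Theta_{2R}$.*
3. *If $G\sim_RH$, then ${\rm Var}_H\log(G/H)\le R^{O(1)}$, and $G(\{G>BH\})\le R^{O(1)}/\log^2B$ for all $B>1$.*

*Proof.* Write $q(x)=x^\top Ax-{\rm tr}A+b\cdot x+c$ with $A$ symmetric. Then
$$\mathbb E_Hq^2=2\|A\|_F^2+\|b\|^2+c^2,\qquad\mathbb E_Gq=\langle A,\Sigma-I+\mu\mu^\top\rangle+b\cdot\mu+c,$$
$${\rm Var}_G\,q=2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2+\|\Sigma^{1/2}(2A\mu+b)\|^2 .$$

For part 1, these formulas give $\mathbb E_Gq^2\le\Delta^{O(1)}\mathbb E_Hq^2$. In coordinates where $G$ is standard, $H$ has parameters $(-\Sigma^{-1/2}\mu,\Sigma^{-1})\in\Theta_{\Delta^{O(1)}}$. This gives the reverse inequality.

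For part 2, the choices $q=b\cdot x$, $q=b\cdot(x-\mu)$ and $q=x^\top Ax-{\rm tr}A$ give, respectively,
$$\|\mu\|^2\le R,\qquad\Sigma\succeq I/R,\qquad\|\Sigma-I+\mu\mu^\top\|_F^2\le2R .$$

For part 3, let $q_0=\log(G/H)$. By part 2,
$${\rm Var}_H\,q_0=\tfrac12\|I-\Sigma^{-1}\|_F^2+\|\Sigma^{-1}\mu\|^2\le R^{O(1)} .$$
Moreover, $\mathbb E_Hq_0\le0$ and $\mathbb E_G(q_0-\mathbb E_Hq_0)^2\le R\,{\rm Var}_H\,q_0$. Markov's inequality now bounds $G(q_0>\log B)$. ∎
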